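# Teacher Forcing over Long Horizons: Breaking the Closed-Loop Stability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A next-token predictor or a behavior-cloned policy is trained on correct prefixes and then run on its own outputs. A one-step error $\varepsilon$ can then grow to an average error of order $H\varepsilon$ over horizon $H$. Existing guarantees that remove this factor need information from outside the data distribution, or assume that the learned model is stable in closed loop. We give a black-box method, `Relay`, that needs neither. It runs short virtual copies of the model on shared randomness and passes control from each copy to the next. If the *target* process synchronizes with profile $\varphi$, the error is $O(\min_L\{\varphi(L)+L\varepsilon\})$ at every horizon, and we prove a matching lower bound for every profile. Fast mixing cannot replace synchronization: under mixing alone, the best error with a fixed query budget is of order $\sqrt\varepsilon$. For imitation in an unknown environment, under synchronization and meeting conditions with time $\tau$, an offline learner with $n$ demonstrations has total gap $O(\tau\log(nH)\log|\Pi|/n)$. Up to the logarithm, this is the rate known for an interactive expert.

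## 1 Introduction

Language models, video generators, world models and cloned controllers are commonly trained by *teacher forcing*: they predict the next step from a true prefix. At deployment they see their own prefixes. One mistake can lead to a region where the model was never tested and from which it never returns. This is known as exposure bias, or compounding error.

We study how much of this loss is unavoidable. We are given a model whose average one-step error on true prefixes is $\varepsilon$, and we know nothing about its behavior elsewhere. We call a guarantee *horizon-free* if it bounds the average error over $H$ steps independently of $H$.

**Prior work and the closed-loop stability assumption.** Running the model directly gives average error $O(H\varepsilon)$, which is tight [RB10]. With excess log-loss $\kappa$ per token, the corresponding bound is $O(\sqrt{H\kappa})$ [BCK+20, FBM24].

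One way to remove $H$ is to collect more information. DAgger queries the expert on the learner's own states [RGB11]. Moment matching trains in the environment [SCBW21]. Recent long-video methods supervise the student's rollouts with a teacher [ZSJ+26].

The other way is to assume that the *learned* closed loop is stable. Marton's inequality turns log-loss into a horizon-free bound if the learned chain is contracting [Mar96]. In control, one constrains the learned policy to be stable [TRZM22], or executes action chunks from a stable learned policy–model pair [ZPMS25]. Such stability is a global property of a trained network. Test error does not certify it, and stability of the target does not imply it. Likewise, an expert's ability to recover from mistakes does not by itself help an offline learner [RHY+21].

To our knowledge, this leaves two questions open:

1. What is the best horizon-free error obtainable from teacher-forced accuracy alone, with assumptions only on the target?
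2. Can an offline imitator, with no simulator and no stability constraint on its policy class, attain the rate of an interactive one?

| Setting | Paper | Guarantee | Conditions |
|---|---|---|---|
| Generation, average error | [RB10] | $H\varepsilon$ | none |
| | [BCK+20, FBM24] | $\sqrt{H\kappa}$ | none |
| | [Mar96] | $O(\sqrt\kappa)$ | learned model contracts |
| | This paper | $\Theta(\min_L\{\varphi(L)+L\varepsilon\})$ | target synchronizes |
| | This paper | $\tilde\Theta(\sqrt{\tau\kappa})$ | uniform synchronization, $\kappa\le\tau^{-3}$ |
| | This paper | $\Theta(\sqrt{\tau\varepsilon})$ | target is $\tau$-dependent, fixed query budget |
| Imitation, total gap | [FBM24] | $H\log\lvert\Pi\rvert/n$ | offline |
| | [RGB11, FBM24] | $\tau\log\lvert\Pi\rvert/n$ | interactive expert, recovery cost $\tau$ |
| | This paper | $\tau\log(nH)\log\lvert\Pi\rvert/n$ | offline, synchronization and meeting |

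*Table 1: Guarantees and conditions. The generation rates of this paper are shown for long horizons. The imitation rates are for a deterministic expert in a finite class $\Pi$.*

**Our contributions.** For generation, we give a converter, `Relay`, that calls the model twice per token and uses one held-out sequence. It is minimax optimal up to an absolute constant for every synchronization profile (Theorems 1 and 2). With exponential synchronization at time scale $\tau$, the optimal error is $\Theta(\tau\varepsilon\log(e/\tau\varepsilon))$, and the logarithm is necessary. We also show that mixing is strictly less useful than synchronization (Theorem 3), and we give a sharper bound in terms of log-loss (Theorem 4).

For imitation, we give a wrapper around any cloned policy that needs no model of the environment (Theorem 5 and Corollary 1). Its dependence on $\varepsilon$ is optimal up to a logarithm, with and without the meeting condition (Theorem 6).

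**Intuitions.** The key idea comes from the Follow-the-Virtual-Advice policy of Hong, Xie, Chen and Wang for restless bandits [HXCW23]. There, feeding the real state to a good policy can trap the system in a bad attractor. They instead feed the policy a virtual state that has the right distribution. The real system copies the resulting actions until it synchronizes with the virtual one. The loss is the rate of disagreements multiplied by their duration.

In their setting the virtual process can be simulated exactly. Here the simulator is the imperfect model itself, so a virtual process is trustworthy only while it is young. We therefore keep replacing it with a fresh one, and use synchronization to make the replacement invisible.

**Other related work.** Forgetting an initial state through shared randomness is the mechanism behind coupling from the past [PW96]. Neal uses it to join chain segments simulated in parallel [Nea99]. Both work with an exact kernel. Short model rollouts started from data are standard in model-based reinforcement learning [JFZL19], and the restart baseline in Theorem 3 is that idea. Other sources of compounding error are studied in [SPJ25] for continuous actions and in [RBH+25] for misspecification in sequence-level distance. Those results use different error measures.

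**Paper organization.** Sections 2–4 give the setup, method and results for generation. Section 5 treats imitation, and Section 6 concludes. The appendices contain sufficient conditions and the proofs.

## 2 Problem Setup

The *target* $P$ is a law on sequences $X_{1:H}$ over finite vocabularies, which may depend on the position. Its conditionals are $P_t(\cdot\mid x_{<t})$. The *model* $Q$ has conditionals $Q_t(\cdot\mid x_{<t})$. Define
$$\varepsilon_t=\mathbb E_{X\sim P}\,\mathrm{TV}\big(P_t(\cdot\mid X_{<t}),Q_t(\cdot\mid X_{<t})\big).$$
We say that $Q$ has *teacher-forced error* $\varepsilon$ if $\sum_t\varepsilon_t\le H\varepsilon$.

A *converter* may query $Q_t(\cdot\mid x_{<t})$ at any prefix. It also receives a set $\mathcal Z$ of $n$ independent held-out samples from $P$, called demonstrations. It outputs a random sequence $Y_{1:H}$. Its *generation error* is
$$\mathrm{err}=\mathbb E_{\mathcal Z}\,\bar d\big(\mathrm{Law}(Y\mid\mathcal Z),P\big),\qquad 
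\bar d(\mu,\nu)=\min_{\text{couplings}}\frac1H\sum_{t=1}^H\Pr(Y_t\ne X_t).$$

A bound on $\mathrm{err}$ controls all local statistics at once. The expected time average of any $[0,1]$-valued function of $k$ consecutive tokens is off by $O(k\cdot\mathrm{err})$. Since we condition on $\mathcal Z$, a converter cannot succeed by reciting a demonstration.

## 3 `Relay`: A Simulation-Based Converter

### 3.1 Sampling with shared seeds

A *seed* $U$ assigns an independent $\mathrm{Exp}(1)$ variable $U(a)$ to each token $a$. For a distribution $p$, let $G(p,U)=\arg\min_aU(a)/p(a)$. This is Gumbel-max sampling, and $G(p,U)\sim p$. The next fact is known; see [KT02, DMS24].

**Lemma 1.** If $\mathrm{TV}(p,q)=\delta$, then $\Pr\big(G(p,U)\ne G(q,U)\big)\le 2\delta/(1+\delta)\le2\delta$.

*Proof.* For a token $a$ with $p_a,q_a>0$, both samples equal $a$ with probability
$$\Big(\sum_b\max\{p_b/p_a,\,q_b/q_a\}\Big)^{-1}\ge\frac{\min\{p_a,q_a\}}{1+\delta}.$$
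Summing over $a$ gives agreement with probability at least $(1-\delta)/(1+\delta)$. ∎

### 3.2 Constructing the long sequence

Split the positions into blocks $B_k=(kL,(k+1)L]\cap[H]$ for $k\ge0$.

> **Algorithm 1: `Relay`$(Q,L)$**
>
> **Input:** one demonstration $Z$. Draw independent seeds $U_1,\dots,U_H$.
>
> 1. For each $k$, start a virtual copy $V^k$ from the prefix $V^k_{1:kL}=Z_{1:kL}$.
> 2. For $t\in B_k\cup B_{k+1}$, set $V^k_t=G\big(Q_t(\cdot\mid V^k_{<t}),U_t\big)$.
> 3. Output $Y_t=V^0_t$ on $B_0$, and $Y_t=V^k_t$ on $B_{k+1}$.

At most two copies are active at any time. The older one writes the output, while the younger one runs silently on the same seeds. Copies never read each other's tokens.

### 3.3 Discussion on `Relay` and the role of shared seeds

Every copy is discarded after $2L$ steps, so a mistake has a bounded lifetime. Shared seeds ensure that the younger copy already agrees with the older one, with high probability, when it takes over.

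**An example.** Let $P$ be the lazy walk on a directed 3-cycle. Let $Q$ behave like $P$, except that with probability $\varepsilon$ it emits a junk token and then repeats it forever.

Direct generation has error tending to $1$. A shorter context window does not help, since $Q$ already reads only one token. Independent restarts every $L$ steps remove the junk, but a constant fraction of the joints contain an impossible backward step. This costs about $L\varepsilon+1/L\gtrsim\sqrt\varepsilon$. `Relay` has error $O(\varepsilon\log(1/\varepsilon))$.

## 4 Theoretical Results on Generation Error

### 4.1 Synchronization Assumption

Generate $X\sim P$ by $X_t=G(P_t(\cdot\mid X_{<t}),U_t)$, and let $Z\sim P$ be independent of the seeds. Let $X^{(s)}$ begin with $Z_{1:s}$ and continue under $P$ with the same seeds $U_{s+1},U_{s+2},\dots$.

**Assumption 1 (synchronization).** The target has *profile* $\varphi$, a nonincreasing function from $\{0,1,\dots\}$ to $[0,1]$, if
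$$\Pr\big(X^{(s)}_t\ne X_t\big)\le\varphi(\ell)\quad\text{whenever }t>s+\ell .$$

The assumption does not involve $Q$, and $P$ need not be Markov or stationary. Appendix A gives sufficient conditions for exponential decay.

### 4.2 The optimal error

Let $\Psi_\varphi(\varepsilon)=\min_{L\ge1}\{\varphi(L)+L\varepsilon\}$.

**Theorem 1.** Suppose $P$ has profile $\varphi$ and $Q$ has teacher-forced error $\varepsilon$. For all $H$ and $L$, `Relay`$(Q,L)$ satisfies
$$\mathrm{err}\le\varphi(L)+4L\varepsilon .$$
The better of `Relay` and direct generation therefore has error at most $4\min\{1,H\varepsilon,\Psi_\varphi(\varepsilon)\}$.

**Theorem 2.** Fix any profile $\varphi$, any $\varepsilon\in(0,1/2]$, and any $H$ and $n$. For every converter, even one with unlimited queries, there are a target with profile $\varphi$ and a model with teacher-forced error $\varepsilon$ such that
$$\mathrm{err}\ge\tfrac1{36}\min\{1,H\varepsilon,\Psi_\varphi(\varepsilon)\}.$$

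**Proof sketch.** Each copy follows an ideal run $X^{(kL)}$ until its first disagreement. That run has law $P$, so disagreements occur at the teacher-forced rate. Each disagreement affects at most $2L$ outputs. By the time a copy is used, its ideal run agrees with $X$ except with probability $\varphi(L)$. For the lower bound, we hide the model's errors inside rare events that last as long as the profile permits. Full proofs are in Appendices B.1 and B.2.

**Remark (training short, generating long).** For a stationary target, each copy can start from the empty context. Define $X^{(s)}$ and $\varphi$ with the same change. The proof of Theorem 1 still applies, with $\varepsilon$ the average error over the first $2L$ positions. No demonstration is then needed, and $Q$ is never queried on a context longer than $2L$.

### 4.3 Mixing is not enough

Call $P$ *$\tau$-dependent* if $X_{1:s}$ is independent of $X_{s+\tau+1:H}$ for every $s$. This is exact mixing after $\tau$ steps. Below, $c$ and $C$ denote positive absolute constants.

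**Theorem 3.** Let $\tau\ge2$ and $\tau\varepsilon\le1$. Consider $\tau$-dependent targets and models with teacher-forced error $\varepsilon$.

1. Independent restarts, with one demonstration and $H$ queries, achieve $\mathrm{err}\le3\sqrt{\tau\varepsilon}$.
2. Let $H\ge C\sqrt{\tau/\varepsilon}$. For all $n$ and $q$, there is a vocabulary on which every converter with $n$ demonstrations and $q$ queries has worst-case error at least $c\sqrt{\tau\varepsilon}$.

### 4.4 Bounds in terms of log-loss

Suppose $\mathrm{KL}(P\|Q)\le H\kappa$. For an exponential profile with time scale $\tau$, Pinsker's inequality and Theorem 1 give $\tilde O(\tau\sqrt\kappa)$. A different coupling improves this.

Assume that $P_t$ and $Q_t$ depend only on the last $w$ tokens, which we call the *state*. Say that $P$ *synchronizes uniformly in time* $\tau\ge w$ if the following holds. From any two prefixes of equal length, the shared-seed continuations under $P$ have the same state after $\tau$ steps with probability at least $1/2$.

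**Theorem 4.** Under these conditions, with $\tau\kappa\le1$ and $L=\tau\lceil8\ln(e/\tau\kappa)\rceil$, `Relay` satisfies
$$\mathrm{err}\le C\Big(\sqrt{\tau\kappa\ln(e/\tau\kappa)}+\tau^2\kappa\Big).$$
For $H\ge\tau$ and any $n$, every converter has worst-case error at least $\sqrt{\tau\kappa}/8$.

The two bounds match up to a logarithmic factor when $\kappa\le\tau^{-3}$.

## 5 Imitation in an Unknown Environment

An imitator cannot write its own states or choose the environment's randomness. We therefore use a recorded demonstration as the virtual process. The proofs are in Appendix C.

**Problem setup.** Consider an MDP with countable state and action spaces, horizon $H$, and a fixed initial state. The transitions are unknown. The rewards lie in $[0,1]$ and are never observed. The expert $\pi^*$ and the cloned policy $\hat\pi$ are Markov, and may be randomized and time-dependent.

The *gap* of a method is the expert's expected total reward minus the method's, averaged over the demonstrations.

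Let $(Z_t,A^*_t)_{t\le H}$ be a held-out demonstration. The teacher-forced error is $\varepsilon$ if
$$\sum_t\mathbb E\,\mathrm{TV}\big(\pi^*_t(\cdot\mid Z_t),\hat\pi_t(\cdot\mid Z_t)\big)\le H\varepsilon.$$

For the analysis, *mark* step $t$ of the demonstration with probability $\big(1-\hat\pi_t(A_t^*\mid Z_t)/\pi^*_t(A_t^*\mid Z_t)\big)_+$. For deterministic policies, a mark is simply a disagreement. Let $N_L$ be the expected number of blocks $B_k$ that contain a mark. Given $Z_t$, the probability of a mark equals the total variation distance above, so $N_L\le H\varepsilon$.

**Assumptions.** The first assumption is the finite-horizon form of the one introduced in [HXCW23].

**Assumption 2 (synchronization).** Start a leader and a follower in any two states at any time. The leader runs $\pi^*$, the follower copies the leader's actions, and their transitions are independent. The expected number of steps until their states agree, or the horizon ends, is at most $\tau$.

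**Assumption 3 (meeting).** Start two independent expert runs in any two states at any time $t\le H-\tau$. With probability at least $1/2$, their states agree at some time in $(t,t+\tau]$.

Theorem 5 uses only an averaged measure of meeting. Start two independent expert runs from a common state $Z_t$. Let $\psi(L)$ be the maximum, over $t\le H-L$, of the probability that they differ at all times in $(t,t+L]$. Set $\psi(L)=0$ if $L\ge H$. Assumption 3 gives $\psi(L)\le2^{-\lfloor L/\tau\rfloor}$.

**Our policy.**

> **Algorithm 2: `Relay-IL`$(\hat\pi,L)$**
>
> At time $t$, observe the real state $S_t$. Let $\sigma$ be the latest time $u\le t$ with $S_u=Z_u$.
>
> - If $t-\sigma<L$, take a *free step*: draw $A_t\sim\hat\pi_t(\cdot\mid S_t)$.
> - Otherwise, take a *copy step*: set $A_t=A^*_t$.

**Bounds on the gap.**

**Theorem 5.** Under Assumption 2, `Relay-IL`$(\hat\pi,L)$ satisfies
$$\mathrm{gap}\le4LN_L+\tau\min\{H/L,\;4N_L+H\psi(L)\}.$$
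With $L=\lceil\sqrt{\tau/\varepsilon}/2\rceil$, this gives $\mathrm{gap}/H\le4\sqrt{\tau\varepsilon}+4\varepsilon$. If Assumption 3 also holds, then $L=\tau\lceil\log_2(2/\varepsilon)\rceil$ gives $\mathrm{gap}/H\le C\tau\varepsilon\log(2/\varepsilon)$.

**Corollary 1.** Suppose Assumptions 2 and 3 hold, and $\pi^*$ belongs to a finite class $\Pi$ of deterministic policies. Let $\hat\pi\in\Pi$ be any policy consistent with $n$ demonstrations, where $nH\ge2$. With one more demonstration and $L=\tau\lceil\log_2(nH)\rceil$,
$$\mathrm{gap}\le\frac{17\,\tau\lceil\log_2(nH)\rceil(\ln|\Pi|+2)}{n}.$$

The wrapper is needed even when $\tau=1$. Suppose the first transition leads to a rare state with probability $1/(2n)$, and otherwise to a common state. The expert's action earns $1$ and leads to the common state. A second action earns $0$ and leaves the state unchanged. The policy that takes the second action only in the rare state fits all $n$ demonstrations with probability at least $1/2$, yet loses $(H-1)/(2n)$.

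**Theorem 6.** Let $\tau\ge6$, $\tau\varepsilon\le1$ and $H\ge C\sqrt{\tau/\varepsilon}$. Consider any method that receives the true transitions, any fixed number of demonstrations, and a policy with teacher-forced error $\varepsilon$.

1. Under Assumptions 2 and 3, its worst-case gap is at least $cH\tau\varepsilon$.
2. Under Assumption 2 alone, its worst-case gap is at least $cH\sqrt{\tau\varepsilon}$.

## 6 Conclusion

When the target synchronizes, compounding error can be removed after training, with no assumption on how the model behaves away from the data. We determined the optimal error for every synchronization profile and showed that mixing alone does not give the same rate. Under synchronization and meeting, offline imitation attains the interactive rate up to a logarithm.

The results have three limits. The log-loss rate is not settled for $\kappa>\tau^{-3}$. The imitation results need exact agreement of states, which suits regenerative systems but not general continuous control. Finally, we do not know the synchronization profiles of natural data such as text or video.

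# Appendices

## A Sufficient Conditions for Synchronization

**Proposition 1.** Suppose each $P_t$ depends only on the last $w$ tokens.

1. If $\mathrm{TV}(P_t(\cdot\mid x),P_t(\cdot\mid y))\le\sum_{j=1}^w\alpha_j\mathbf 1\{x_{t-j}\ne y_{t-j}\}$ with $\alpha=\sum_j\alpha_j<1/2$, then $P$ has profile $\varphi(\ell)=(2\alpha)^{1+\lfloor\ell/w\rfloor}$.
2. If $\mathrm{TV}(P_t(\cdot\mid x),P_t(\cdot\mid y))\le1-\beta$ for all $x,y$, then $P$ has profile $\varphi(\ell)=(1-(\beta/2)^w)^{\lfloor\ell/w\rfloor}$.

*Proof.* For part 1, let $d_t=\Pr(X^{(s)}_t\ne X_t)$. Lemma 1 gives $d_t\le2\sum_j\alpha_jd_{t-j}$ for $t>s$. By induction on $i$, $d_t\le(2\alpha)^{i+1}$ for $t>s+iw$.

For part 2, Lemma 1 shows that each token agrees with conditional probability at least $\beta/2$. After $w$ consecutive agreements, the two runs agree forever. ∎

## B Proofs for Generation

### B.1 Proof of Theorem 1

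Build $X$ and all the $X^{(kL)}$ from the seeds and the demonstration used by the algorithm. The sequence $X$ depends only on the seeds. Given $Z$, the pair $(Y,X)$ is therefore a coupling of $\mathrm{Law}(Y\mid Z)$ and $P$.

Fix $k$ and write $W=X^{(kL)}$. For $u\in B_k\cup B_{k+1}$, let $D_{k,u}$ be the event
$$G\big(Q_u(\cdot\mid W_{<u}),U_u\big)\ne G\big(P_u(\cdot\mid W_{<u}),U_u\big).$$
The prefix $W_{<u}$ has law $P$ and is independent of $U_u$. Lemma 1 gives $\Pr(D_{k,u})\le2\varepsilon_u$. If no $D_{k,u}$ with $u\le t$ occurs, then $V^k_{\le t}=W_{\le t}$ by induction.

If copy $k$ supplies $Y_t$, then either $k=0$ and $W=X$, or $t>kL+L$. In both cases,
$$\Pr(Y_t\ne X_t)\le\varphi(L)+2\sum_{u=kL+1}^t\varepsilon_u .$$
An index $u\in B_j$ appears in this sum only for $t\in B_j\cup B_{j+1}$, so it appears at most $2L$ times. Averaging over $t$ gives $\varphi(L)+4L\varepsilon$.

For direct generation, couple $P$ and $Q$ maximally at each step. The two sequences differ with probability at most $\sum_t\varepsilon_t\le H\varepsilon$. ∎

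### B.2 Proof of Theorem 2

We use one family of instances here and in Theorem 4. Fix a length $b\le H$, numbers $\delta,\Delta\in(0,1]$, and an even integer $M\ge4nH$. Pair up the tokens $1,\dots,M$. Give the two tokens of each pair opposite signs $s_x\in\{\pm1\}$, uniformly and independently across pairs.

The target consists of $\lfloor H/b\rfloor$ independent segments of length $b$, followed by zeros. Each segment repeats its first token. That token is $0$ with probability $1-\delta$, and is $x\in[M]$ with probability $\delta(1+\Delta s_x)/M$.

The model is the same process with $\Delta=0$. The two differ only at the start of a segment. There the total variation distance is $\delta\Delta/2$, and $\mathrm{KL}\le\chi^2=\delta\Delta^2$.

**Lemma 2.** Averaged over the signs, every converter has $\mathrm{err}\ge\delta\Delta/8$.

*Proof.* Let $f(x)=s_x/2$ if $x\in[M]$ and neither token of its pair appears in $\mathcal Z$. Otherwise let $f(x)=0$. Then $|f(x)-f(y)|\le\mathbf 1\{x\ne y\}$.

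Neither $Q$ nor the likelihood of $\mathcal Z$ depends on the signs of unseen pairs. Hence $\mathbb Ef(Y_t)=0$.

At least $M/2$ tokens belong to unseen pairs. A fresh sample $X\sim P$ therefore has $\mathbb Ef(X_t)\ge\delta\Delta/4$ at every position inside a segment. The segments cover at least half of the positions, which proves the lemma. ∎

Call an integer $b$ with $1\le b\le\min\{H,1/(2\varepsilon)\}$ *allowed* if $b=1$ or $4b\varepsilon\le\varphi(b-2)$. Take the largest allowed $b$, and set $\Delta=1$ and $\delta=2b\varepsilon$. The teacher-forced error is then at most $\varepsilon$.

We check the profile. The tokens $X^{(s)}_t$ and $X_t$, with $t>s$, can differ only if $s$ and $t$ lie in the same segment. In that case they differ with probability at most $2\delta=4b\varepsilon$. Also $t>s+\ell$ forces $\ell\le b-2$, so $4b\varepsilon\le\varphi(\ell)$.

Lemma 2 gives $\mathrm{err}\ge b\varepsilon/4$ for some choice of signs. Since $b+1$ is not allowed, one of three cases holds:

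- $b=H$, and so $b\varepsilon=H\varepsilon$.
- $b+1>1/(2\varepsilon)$, and so $b\varepsilon>1/4$.
- $\varphi(b)\le\varphi(b-1)<4(b+1)\varepsilon$, and so $\Psi_\varphi(\varepsilon)\le9b\varepsilon$.

Each case gives the claimed bound. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Generate each block $B_k$ from $Q$, starting at $Z_{1:kL}$, with independent randomness for different blocks. By stepwise maximal coupling, replacing $Q$ with $P$ changes an expected fraction at most $L\varepsilon$ of the tokens.

After this replacement, delete the first $\tau$ positions of every block except $B_0$. Given $Z$, the remaining pieces are independent. By $\tau$-dependence, each has its marginal law under $P$, and these pieces are also independent under $P$. Hence $\mathrm{err}\le L\varepsilon+\tau/L$. Take $L=\lceil\sqrt{\tau/\varepsilon}\rceil$.

**Lower bound.** We begin with a counting lemma, which is used again in Appendix C.

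**Lemma 3.** Let $p\in(0,1]$, $R=\lceil p^{-1/2}\rceil$ and $h\ge6R$. Each of $h$ rounds may be *flagged* and may be *lost*. Suppose that, given the flags, a round that ends $R$ consecutive unflagged rounds is lost with probability at least $1-(1-p)^R$. If $\mathbb E\#\text{lost}\le h\eta$ and $\mathbb E\#\text{flagged}\le3h\eta+2$, then $\eta\ge\sqrt p/16$.

*Proof.* We have $1-(1-p)^R\ge\sqrt p/2$ and $R\le2/\sqrt p$. Each flag lies in at most $R$ windows of length $R$. Therefore
$$h\eta\ge\frac{\sqrt p}2\big(h-R-R(3h\eta+2)\big)\ge\frac{h\sqrt p}4-3h\eta .\qquad∎$$

*The base instance.* Fix integers $m\ge2$ and $h\ge6\lceil\sqrt m\rceil$, and let $M$ be large. Build a graph with layers $1,\dots,h+1$. Layer 1 is a single good root. Every other layer has $M$ good nodes and $M$ bad nodes, named by a uniformly random bijection with $[2M]$.

Each node outside the last layer has $mM$ edges to the next layer, indexed in uniformly random order:

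- A good node has $m-1$ edges to each good node and one edge to each bad node.
- A bad node has $m$ edges to each bad node.

A token at position $t$ is an edge leaving layer $t$, written as the name of its tail and its index. The target starts at the root and always chooses a uniform edge with a good head. The model chooses a uniform edge leaving the head of the previous token.

The teacher-forced error is $1/m$ at each position. Under $P$, the successive nodes are independent and uniform among the good nodes. Hence $X_{\le t}$ is independent of $X_{\ge t+2}$. A query reveals only the name of the head of one edge.

*What the converter can learn.* We may assume that the converter also learns the heads of its $h$ output edges. At most $K=nh+q+h$ edges are then exposed. Reveal the graph as it is exposed, and let $M\to\infty$ with $K$ fixed. Three facts follow from the construction:

- With probability $1-O(K^2/M)$, the demonstrations share only the root, and every newly exposed edge leads to a new node.
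- The name of a new head is uniform over the unused names, whether the head is good or bad.
- A newly queried edge with a good tail has a bad head with conditional probability $1/m+O(K/M)$.

Up to an event of probability $o(1)$, the interaction thus coincides with the following ideal one. Every queried edge outside the demonstrations leads to a new node and carries an independent coin of bias $1/m$. Its head is bad exactly when its tail is bad or its coin comes up. A node first named by the converter gets an independent uniform type. The converter's view is independent of all the coins.

*Counting errors.* Let $\eta$ be the generation error averaged over the graph. Call position $t$:

- *lost* if the head of $Y_t$ is bad;
- a *break* if the tail of $Y_t$ is not the head of $Y_{t-1}$;
- *seen* if $Y_t$ occurs at position $t$ of a demonstration.

A sample from $P$ has no lost positions and no breaks. It uses any given edge with probability at most $1/M$. Comparing with an optimal coupling gives
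$$\mathbb E\#\text{lost}\le h\eta,\qquad\mathbb E\#\text{breaks}\le2h\eta,\qquad\mathbb E\#\text{seen}\le h\eta+hn/M .$$

Flag the breaks and the seen positions. The flags are determined by the converter's view. In the ideal interaction, $R$ consecutive unflagged positions form a path with $R$ independent coins. The last position is lost if any of these coins comes up. Lemma 3 with $p=1/m$ gives $\eta\ge1/(16\sqrt m)-o(1)$.

*Stretching time.* Let $b=\lfloor\tau/2\rfloor$, $m=\lceil1/(b\varepsilon)\rceil$ and $h=\lfloor H/b\rfloor$. The hypotheses give $m\ge2$ and $h\ge6\lceil\sqrt m\rceil$.

In both $P$ and $Q$, repeat every token $b$ times and pad to length $H$ with a constant. The new target is $2b$-dependent, hence $\tau$-dependent. The teacher-forced error is at most $1/(mb)\le\varepsilon$.

For each $j\in[b]$, keeping only the $j$th output of each group gives a converter for the base instance. Averaging over $j$ yields
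$$\mathrm{err}\ge\frac{hb}H\Big(\frac1{16\sqrt m}-o(1)\Big)\ge c\sqrt{\tau\varepsilon}.\qquad∎$$

### B.4 Proof of Theorem 4

For the lower bound, apply Lemma 2 with $b=\tau$, $\delta=1$ and $\Delta=\sqrt{\tau\kappa}$. Here $w=1$ and $\mathrm{KL}(P\|Q)\le H\kappa$. Any two shared-seed runs agree from the end of the current segment onward, so $P$ synchronizes uniformly in time $\tau$.

We turn to the upper bound. If $H\le L$, then $Y\sim Q$ and Pinsker's inequality suffices. Otherwise there are at most $2H/L$ blocks.

Let $J=L/\tau$. Let $\kappa_k$ be the sum of the expected one-step KL divergences over $B_k$ under $P$, and set $\kappa_{-1}=0$. By the chain rule, $\sum_k\kappa_k\le H\kappa$. Since a copy begins with a true prefix, the divergence from $P$ to the law of copy $k$ is $\kappa_k$ through its first block. It is $\kappa_k+\kappa_{k+1}$ through both blocks.

*Step 1: handovers rarely fail.* For $k\ge2$, let $F_k$ be the event that copies $k-2$ and $k-1$ have different states at time $kL$. Set $F_0=F_1=\emptyset$.

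Both copies run through $B_{k-1}$. Split this block into $J$ intervals of length $\tau$. Call an interval *favorable* if the $P$-continuations from the two copies' current states, on the actual seeds, reach a common state by its end. Each interval is favorable with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $J/4$ are favorable except with probability $e^{-J/8}$.

Say that a copy $V$ *slips* at time $t$ if $V_t\ne G(P_t(\cdot\mid V_{<t}),U_t)$. A favorable interval without slips merges the two copies, and they then stay merged. So if $F_k$ occurs and at least $J/4$ intervals are favorable, one copy slips at least $J/8$ times.

Fix one of the two copies. Let $N$ be its number of slips in $B_{k-1}$, and let
$$\Lambda=\sum_{t\in B_{k-1}}\mathrm{TV}\big(P_t(\cdot\mid V_{<t}),Q_t(\cdot\mid V_{<t})\big).$$
Lemma 1 bounds each conditional slip probability by twice the corresponding term. Hence $\mathbb E\exp(N-2(e-1)\Lambda)\le1$, and
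$$\Pr(N\ge J/8,\ \Lambda\le J/64)\le e^{-J/16}.$$

If $V$ had law $P$, then Cauchy–Schwarz and Pinsker would give $\mathbb E\Lambda^2\le L\kappa_{k-1}/2$. Markov's inequality would then give $\Pr(\Lambda>J/64)\le2048\tau^2\kappa_{k-1}/L$.

To transfer this bound to the actual law, note that for any laws $\mu,\nu$ and any event $E$,
$$\nu(E)\le2\mu(E)+2\|\sqrt\mu-\sqrt\nu\|_2^2\le2\mu(E)+2\,\mathrm{KL}(\mu\|\nu).$$
Applying this to both copies gives
$$\Pr(F_k)\le3e^{-J/16}+8192\,\tau^2\kappa_{k-1}/L+4(\kappa_{k-2}+\kappa_{k-1}).\tag{1}$$

*Step 2: each output block has nearly the right conditional law.* Define
$$\eta_k=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_{B_k}\mid Z,Y_{\le kL}),\ P_{B_k}(\cdot\mid Y_{\le kL})\big).$$

Condition on $Z$ and on the seeds through time $kL$. Then $Y_{B_k}$ has law $Q_{B_k}(\cdot\mid v)$, where $v$ is the state of the copy that supplies the block. Outside $F_k$, this is also the state of the output.

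If $v$ had its law under $P$, the expectation of $\mathrm{TV}(Q_{B_k}(\cdot\mid v),P_{B_k}(\cdot\mid v))$ would be at most $\sqrt{\kappa_k/2}$. The actual law of $v$ is within $\sqrt{\kappa_{k-1}/2}$ of that law. By convexity of total variation,
$$\eta_k\le\Pr(F_k)+\sqrt{\kappa_k/2}+\sqrt{\kappa_{k-1}/2}.\tag{2}$$

*Step 3: a coupling with the target.* Given $Z$, build $Y$ and a new sample $X\sim P$ block by block. Draw $Y_{B_k}$ from its conditional law. Couple it maximally with $Y'\sim P_{B_k}(\cdot\mid Y_{\le kL})$. Couple $Y'$ with $X_{B_k}\sim P_{B_k}(\cdot\mid X_{\le kL})$ by the shared-seed coupling, and glue the two couplings along $Y'$.

Let $d_k$ be the probability that the states of $X$ and $Y$ differ at time $kL$. Then $d_0=0$, and uniform synchronization gives $d_{k+1}\le\eta_k+d_k/2$. Hence $\sum_kd_k\le2\sum_k\eta_k$.

The two sequences differ on $B_k$ with probability at most $\eta_k+d_k$. Using (1), (2) and Cauchy–Schwarz,
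$$\mathrm{err}\le\frac{3L}H\sum_k\eta_k\le C\big(\sqrt{L\kappa}+L\kappa+\tau^2\kappa+e^{-J/16}\big).$$
Our choice of $J$ gives $e^{-J/16}\le\sqrt{\tau\kappa}$. Since $\mathrm{err}\le1$, the term $L\kappa$ can be absorbed into $\sqrt{L\kappa}$. ∎

## C Proofs for Imitation

### C.1 Proof of Theorem 5

At time $t$, the policy reads the demonstration only through time $t$. We may therefore reveal the demonstration and its marks alongside the real run. Let $\mathcal F_t$ contain everything up to and including the states $(S_t,Z_t)$, but not the actions at time $t$.

Mark a free step of the real run with probability $\big(1-\pi_t^*(A_t\mid S_t)/\hat\pi_t(A_t\mid S_t)\big)_+$. Then, in either run, the probability of taking action $a$ in state $s$ without a mark is the same:
$$\min\{\pi^*_t(a\mid s),\hat\pi_t(a\mid s)\}.\tag{3}$$

The times at which $S_t=Z_t$ split the horizon into *cycles*. Consider a cycle that starts at time $\sigma$.

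- Its *fault*, if there is one, is the first free step at which either run is marked.
- Its *clean part* consists of its free steps before the fault, or all its free steps if there is no fault.
- It *times out* if it contains a copy step.

*Step 1: clean parts cost nothing.* Given $\mathcal F_\sigma$, the two runs start in the same state. By (3), they move independently under the same sub-probability kernel until a mark occurs. The rule that ends the clean part is symmetric in the two runs.

The two clean paths, together with the marks at the fault, are therefore exchangeable. In particular, they earn the same expected reward. Summing over cycles, the gap is at most the expected number of steps outside clean parts.

*Step 2: few blocks contain a fault.* Exchangeability also shows that, for every $t$,
$$\Pr(\text{the cycle's fault is at }t\mid\mathcal F_\sigma)\le2\Pr(\text{its fault is at }t\text{ and the demonstration is marked at }t\mid\mathcal F_\sigma).$$

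Fix a block $B_k$. The event that no earlier cycle has a fault in $B_k$ is $\mathcal F_\sigma$-measurable. Multiply by its indicator, take expectations, and sum over all cycles and all $t\in B_k$. On each side, the events being summed are disjoint. This gives
$$\Pr(B_k\text{ contains a fault})\le2\Pr(B_k\text{ contains a mark of the demonstration}).$$
If $D$ is the number of blocks that contain a fault, then $\mathbb ED\le2N_L$.

*Step 3: free steps outside clean parts.* Each such step is a fault or comes fewer than $L$ steps after one. It therefore lies in a block with a fault or in the next block. The expected number of these steps is at most $2L\,\mathbb ED\le4LN_L$.

*Step 4: copy steps.* Copying begins at a stopping time. From then until the next meeting, the two runs form the leader–follower system of Assumption 2. The expected number of copy steps is thus at most $\tau$ times the expected number of timeouts.

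Every timeout follows its own interval of $L$ free steps, so there are at most $H/L$ timeouts.

For the second bound, a block intersects at most two of these intervals. So at most $2D$ timeouts occur in cycles with a fault.

It remains to count timeouts in cycles without a fault. Let $g_t(z)$ be the probability that two independent expert runs from state $z$ at time $t$ differ throughout $(t,t+L]$. The kernel (3) is dominated by $\pi^*$. A cycle starting at $t$ therefore times out without a fault with conditional probability at most $g_t(Z_t)$. The expected number of such timeouts is at most $\sum_{t\le H-L}\mathbb Eg_t(Z_t)\le H\psi(L)$.

Combining Steps 1, 3 and 4 proves the main bound. The two special cases follow from $N_L\le H\varepsilon$ and, under Assumption 3, $\psi(L)\le2^{-\lfloor L/\tau\rfloor}$. ∎

### C.2 Proof of Corollary 1

Let $\gamma=1/(nH)$. Assumption 3 gives $\psi(L)\le\gamma$. Now couple two expert runs by letting them move together once they meet. This shows that, given the expert's past, its state $L$ steps later is within total variation $\gamma$ of its marginal law.

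Fix $\pi\in\Pi$. Let $q_k$ be the probability that $\pi$ disagrees with a demonstration somewhere in $B_k$, so that $N_L(\pi)=\sum_kq_k$. Either the even blocks or the odd blocks carry at least half of this sum.

Given all earlier blocks of the same parity, $B_k$ contains a disagreement with probability at least $q_k-\gamma$. Hence $\pi$ fits one demonstration with probability at most $\exp(-N_L(\pi)/2+1/n)$.

By independence of the $n$ demonstrations and a union bound,
$$\Pr\big(N_L(\hat\pi)>x\big)\le|\Pi|\,e^{1-nx/2}.$$
Integrating gives $\mathbb EN_L(\hat\pi)\le2(\ln|\Pi|+2)/n$. Since $\tau\le L$, Theorem 5 yields
$$\mathrm{gap}\le8L\,\mathbb EN_L(\hat\pi)+\tau/n\le17L(\ln|\Pi|+2)/n.\qquad∎$$

### C.3 Proof of Theorem 6

In both constructions, the transitions and $\hat\pi$ are fixed. Only the expert and the rewards depend on hidden random bits. We let $M\to\infty$ with all other parameters fixed.

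The teacher-forced error will be an average of $M$ independent bounded terms, with mean at most $\varepsilon/2$. It is therefore at most $\varepsilon$ with probability $1-o(1)$. So it suffices to bound the gap on average over the hidden bits.

**Part 1.** Time consists of rounds of $\tau$ steps. Each round begins at a hub and then moves to a uniform context $i\in[M]$, where the agent guesses a bit. The context and the guess remain in the state for the other $\tau-2$ steps. Each of these steps pays $1$ if the guess equals a hidden bit $\theta_i$. Any steps after the last full round are spent at the hub.

The bits are independent $\mathrm{Bernoulli}(p)$ with $p=\tau\varepsilon/2\le1/2$. The expert guesses $\theta_i$, and $\hat\pi$ guesses $0$.

All runs visit the hub at the same times, so Assumptions 2 and 3 hold. With probability $1-o(1)$, the current context is absent from the demonstrations. Any guess is then wrong with probability at least $p$. The gap is therefore at least $cH\tau\varepsilon$.

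**Part 2.** Let $b=\lfloor\tau/3\rfloor$, $p=b\varepsilon/2$ and $h=\lfloor(H-1)/b\rfloor$. The first transition draws a uniform *root* from $[M]$. There follow $h$ rounds of $b$ steps, and then a common terminal state.

Round $j$ starts in a state $(v,\xi)$. Here $v$ is a root followed by $2(j-1)$ bits, and $\xi$ is a fresh fair bit. The agent's action $a$ may be any root followed by $2j$ bits. The state is $(v,\xi,a)$ for the rest of the round, during which only a dummy action is available. The next round starts in $(a,\xi')$.

A follower that copies the leader's action matches its next round's state with probability $1/2$. Assumption 2 therefore holds with constant $3b\le\tau$.

Each state $(v,\xi)$ has an independent hidden bit $\theta(v,\xi)\sim\mathrm{Bernoulli}(p)$. The expert plays the concatenation $v\,\xi\,\theta(v,\xi)$, and $\hat\pi$ plays $v\,\xi\,0$. Call a string *valid* if the expert can produce it. A round pays $1$ per step if its action extends $v\xi$ and is valid. Otherwise the round pays nothing and is *lost*. The expert loses no rounds.

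Condition on the demonstrations having distinct roots. This event has probability $1-o(1)$ and is independent of the hidden bits. Let $h\eta$ be the method's expected number of lost rounds.

Call a round a *break* if its action does not extend $v\xi$. Call it *seen* if $(v,\xi)$ occurs in a demonstration. Every break is lost, so $\mathbb E\#\text{breaks}\le h\eta$.

A round after the first can be seen only if the previous round was seen or was a break. Even then, the fresh bit must match the unique demonstration with that root, which has probability at most $1/2$. Hence
$$\mathbb E\#\text{seen}\le1+\tfrac12\big(\mathbb E\#\text{seen}+\mathbb E\#\text{breaks}\big),$$
and so $\mathbb E\#\text{seen}\le h\eta+2$.

Flag the breaks and the seen rounds. Given the demonstrations, the method's trajectory is independent of all unseen hidden bits. After $R$ consecutive unflagged rounds, the action contains guesses for $R$ distinct unseen bits. It is valid with probability at most $(1-p)^R$.

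The hypothesis on $H$ ensures $h\ge6\lceil p^{-1/2}\rceil$. Lemma 3 gives $\eta\ge\sqrt p/16$. The gap is therefore at least $(1-o(1))\,bh\eta\ge cH\sqrt{\tau\varepsilon}$. ∎
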